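# The exponents for which gamma tilting adds an independent summand

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Erlang tilted α-stable random variable is known to be the sum of an exponentially tilted α-stable random variable and an independent term. We determine the sets of exponents on which such an identity can hold when the stable distribution is replaced by an arbitrary distribution on the half-line, and the tilt is $x^\nu e^{-\beta x}$ with $\nu>0$ real. They are exactly the relatively closed subsets of $(0,\infty)$ which either omit $1$ or are stable under $\nu\mapsto\nu+1$. Each of them occurs for a density arbitrarily close, uniformly and in $L^1$, to any given positive α-stable density. In particular, for some infinitely divisible distributions arbitrarily close to the stable one, the identity for Laguerre-type tilts holds at every integer degree and fails at every other positive degree.

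**AMS 2000 subject classifications:** 60E07, 62E10, 65C60.

**Keywords and phrases:** Convolution factor, gamma tilted distribution, infinite divisibility, Laguerre polynomial, power biasing, α-stable distribution.

## 1. Introduction

A distribution $F$ on $[0,\infty)$ is infinitely divisible if it has a convolution root of every order. Steutel [12] showed that this happens if and only if
$$xF(\mathrm dx)=(F*K)(\mathrm dx) \tag{1}$$
for some nonnegative measure $K$ on $[0,\infty)$. In other words, size biasing adds an independent summand. See Theorem 51.1 in Sato [11] and the survey by Arratia et al. [1]. A basic example is the α-stable distribution, $\alpha\in(0,1)$, whose density $f_\alpha$ has Laplace transform $\exp\{-\lambda^\alpha\}$.

Let $F\ne\delta_0$ and $\beta>0$, and let $X_\beta$ have the exponentially tilted distribution, proportional to $e^{-\beta x}F(\mathrm dx)$. Write $G_{c,\beta}$ for a gamma random variable with shape $c$ and rate $\beta$, with $G_{0,\beta}=0$. For $\nu>0$ and $\gamma\le0$, let $X_{\beta,\nu,\gamma}$ have distribution proportional to
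$$\ell_{\beta,\nu,\gamma}(x)e^{-\beta x}F(\mathrm dx),\qquad \ell_{\beta,\nu,\gamma}(x)=\mathbb E[(x+G_{-\gamma,\beta})^\nu].$$
For an integer $\nu=n$, the weight is the Laguerre polynomial $n!(-\beta)^{-n}L_n^{(\gamma-n)}(\beta x)$. For $\gamma=0$ it is $x^\nu$, which gives the gamma tilt applied to $f_\alpha$ by Barndorff-Nielsen and Shephard [2]. We are concerned with the identity
$$X_{\beta,\nu,\gamma}\stackrel{\mathrm d}{=}X_\beta+Z\quad\text{for some }Z\ge0\text{ independent of }X_\beta. \tag{2}$$

Favaro et al. [5] proved (2) for the α-stable distribution and integer $\nu$, with an explicit compound gamma $Z$. Together with the generator for $X_\beta$ of Devroye [4], this yields an exact sampler. They treated non-integer gamma tilts by rejection, and another rejection sampler was later given by Qu et al. [10]. It is natural to ask whether the restriction to integers in (2) can be removed for general infinitely divisible distributions, or at least for those near the stable one.

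For $\gamma=0$, identity (2) is the additive equation for length biasing of order $\nu$, considered by Pakes et al. [9]. Daly and Gaunt [3] noted that the Conway–Maxwell–Poisson distribution with exponent $\nu$ satisfies it with $Z=1$. For $\nu>1$ this distribution has too light a tail to be infinitely divisible. We are not aware of an earlier description of the sets of exponents that can occur.

In this paper we give that description. Apart from passage to the limit, there is only one implication between exponents: if the identity holds at $1$ and at $\nu$, then it holds at $\nu+1$. Every set compatible with this rule occurs arbitrarily close to $f_\alpha$. It follows that the parameter range in [5] is the largest one valid for all infinitely divisible distributions, even within an arbitrarily small neighbourhood of $f_\alpha$. Our examples are not explicit. They are perturbations of $f_\alpha$, and we make no claim about non-integer exponents for $f_\alpha$ itself.

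Section 2 states the result and its consequences, and proves the necessity of the rule. Section 3 constructs the examples.

## 2. Main result

Multiplying by $e^{\beta x}$ shows that (2) holds if and only if
$$\ell_{\beta,\nu,\gamma}F=F*A\quad\text{for some nonnegative measure }A\text{ on }[0,\infty). \tag{3}$$
The measure $A$ is determined by its Laplace transform. For $\gamma=0$, condition (3) does not involve $\beta$, and we denote by $\Sigma(F)$ the set of $\nu>0$ for which it holds. By (1), $F$ is infinitely divisible if and only if $1\in\Sigma(F)$. We write $\mathbb N=\{1,2,\dots\}$.

**Proposition 1.** *A set $E\subset(0,\infty)$ equals $\Sigma(F)$ for some distribution $F\neq\delta_0$ on $[0,\infty)$ if and only if*
$$E\text{ is closed in }(0,\infty),\quad\text{and either }1\notin E\text{ or }E+1\subset E. \tag{4}$$
*If (4) holds then, for any $\alpha\in(0,1)$ and $\varepsilon>0$, one can choose $F$ so that in addition*

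*(a) $F$ has a continuous density $f$ with $\|f-f_\alpha\|_1+\|f-f_\alpha\|_\infty<\varepsilon$;*

*(b) identity (2) fails whenever $\beta>0$, $\gamma<0$ and $\nu\in(0,\infty)\setminus\mathbb N$.*

*Proof of necessity.* Let $L_\nu(\lambda)=\int x^\nu e^{-\lambda x}F(\mathrm dx)/\int e^{-\lambda x}F(\mathrm dx)$. Then $\nu\in\Sigma(F)$ if and only if $L_\nu$ is completely monotone on $(0,\infty)$. This property is preserved by pointwise limits, so $\Sigma(F)$ is closed. The rest of (4) follows from $L_{\nu+1}=-L_\nu'+L_1L_\nu$. □

No novelty is claimed for this elementary half. The converse is proved in Section 3.

**Corollary 1.** *(i) For any $\alpha\in(0,1)$ and $\varepsilon>0$ there is an infinitely divisible $F$ satisfying (a) such that, for all $\beta>0$, $\gamma\le0$ and $\nu>0$, identity (2) holds if and only if $\nu\in\mathbb N$.*

*(ii) Let $E_0$ be closed in $(0,\infty)$ and let $\mu>0$. The implication $E_0\subset\Sigma(F)\Rightarrow\mu\in\Sigma(F)$ holds for all $F$ if and only if either $\mu\in E_0$, or $1\in E_0$ and $\mu\in E_0+\mathbb N$.*

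*Proof.* For (i), take $E=\mathbb N$ and note that $\ell_{\beta,n,\gamma}$ is a polynomial with nonnegative coefficients. For (ii), the smallest set which contains $E_0$ and satisfies (4) is $E_0$ if $1\notin E_0$, and $E_0\cup(E_0+\mathbb N)$ otherwise. □

For instance, $\Sigma(F)$ can be a Cantor set, and an infinitely divisible $F$ can have $\Sigma(F)=(0,\infty)\setminus(0.49,0.51)$. Moreover, the exponent $1$ in Steutel's theorem cannot be replaced even by all the exponents outside an arbitrarily small neighbourhood of $1$.

## 3. Construction of the distribution $F$

Fix $E$ satisfying (4), and put $J=E\cup\{0\}$, which is closed in $[0,\infty)$. We first separate each $\mu\notin E$ from $E$ by an inequality between Taylor coefficients. We then realize these inequalities on finitely many atoms, and merge the resulting pieces into one discrete measure. Finally, we convolve this measure with an approximation of $f_\alpha$.

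Three classical ideas are used: the re-expansion in the proof of Pringsheim's theorem, rationally independent atoms as in Linnik and Ostrovskii [7], and the positivity of resolvents of log-convex Volterra kernels, for which see Gripenberg et al. [6]. We prove the forms that we need.

### 3.1. Separation of an exponent

Let $h_\nu(x)=(x^\nu-1)/\nu$, with $h_0=\log$, and let $\Delta_yh(x)=h(x+y)-h(x)$. For $y>0$ and $\nu\ge0$ set
$$g_{\nu,y}(z)=(\Delta_yh_\nu)(e^z)=\frac{(y+e^z)^\nu-e^{\nu z}}{\nu},$$
the quotient being read as a limit at $\nu=0$. This function is analytic for $|\operatorname{Im}z|<\pi$ and positive on the real line. We identify functions with their Taylor series at $0$, and write $[z^n]$ for the $n$-th coefficient. For fixed $n$ and $y$,
$$[z^n]g_{\nu,y}\sim\nu^{n-1}(1+y)^{\nu-n}/n!\qquad(\nu\to\infty). \tag{5}$$

Call $r>0$ *admissible* for $y$ if, for all $\nu\in[0,1]$, the function $g_{\nu,y}$ extends analytically to $|z|\le2r$ and satisfies $|g_{\nu,y}(z)-g_{\nu,y}(0)|\le g_{\nu,y}(0)/2$ there. By continuity, all small $r$ are admissible for all $y$ in a given compact subset of $(0,\infty)$. Also, any given $r$ is admissible for all large $y$. Indeed, $g_{\nu,y}(0)\ge\log(1+y)$, while $|g'_{\nu,y}|\le2e^{2r}$ on the disc once $y\ge e^{2r}+1$. Put $P_r(z)=(1-z/r)^{-1}$.

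**Lemma 1.** *If $r$ is admissible for $y$ then, for each $n\ge0$, the ratio of $[z^n]P_rg_{\nu,y}$ to $(1+\nu)^{n-1}(1+y)^\nu$ lies between two positive constants for all $\nu\ge0$.*

*Proof.* For $\nu\in[0,1]$, Cauchy's estimates give
$$r^n[z^n]P_rg_{\nu,y}=\sum_{j\le n}r^j[z^j]g_{\nu,y}\ge g_{\nu,y}(0)\Big(1-\frac12\sum_{j\ge1}2^{-j}\Big)>0.$$
Positivity extends to all $\nu$ through $(\nu+1)g_{\nu+1,y}=\nu(y+e^z)g_{\nu,y}+ye^{\nu z}$. Continuity in $\nu$ and (5) complete the proof. □

Let $\mathcal C_y$ be the cone of finite nonnegative combinations of the series $z^jg_{\nu,y}$, with $j\ge0$ and $\nu\in J$. Limits of power series are taken coefficientwise, and $\{\nu\}$ denotes the fractional part of $\nu$. The next lemma shows that the branch point of a limit determines which exponents can contribute to it.

**Lemma 2.** *Let $\kappa\in[0,1)$ and $|\log y+\mathrm i\pi|<R\le\infty$. Let $G=G_0+G_1\cdot(y+e^z)^\kappa$, where $G_0,G_1$ are analytic in $|z|<R$ and $G_1=0$ if $\kappa=0$. Suppose that $G$ is the limit of*
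$$G^{(k)}=\sum_jz^j\int g_{\nu,y}\,m_{j,k}(\mathrm d\nu)\in\mathcal C_y .$$
*Let $I$ be the set of $\nu\in E$ with fractional part $0$ or $\kappa$. Then there are power series $c_\nu$, $\nu\in I$, with nonnegative coefficients, such that for $0\le s<R$*
$$G(s)=\sum_{\nu\in I}c_\nu(s)g_{\nu,y}(s),\qquad G_1(s)(y+e^s)^\kappa=\sum_{\nu\in I\setminus\mathbb N}c_\nu(s)\frac{(y+e^s)^\nu}{\nu}. \tag{6}$$
*Along a subsequence, $\int\chi\,\mathrm dm_{j,k}\to\sum_{\nu}\chi(\nu)[z^j]c_\nu$ for every $j$ and every continuous $\chi$ which is $O(\nu^n(1+y)^\nu)$ at infinity for some $n$.*

*Proof.* Let $r$ be admissible for $y$. By Lemma 1, the convergent sequence $[z^{j+n}]P_rG^{(k)}$ dominates a positive multiple of $\int(1+\nu)^{n-1}(1+y)^\nu m_{j,k}(\mathrm d\nu)$. These integrals are therefore bounded in $k$, for all $j$ and $n$. Tightness and a diagonal argument give a subsequence and measures $m_j$ on $J$ with $\int\chi\,\mathrm dm_{j,k}\to\int\chi\,\mathrm dm_j$ for all $\chi$ as in the statement. Hence, coefficientwise,
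$$G(z)=\sum_j\int z^jg_{\nu,y}(z)\,m_j(\mathrm d\nu). \tag{7}$$

We next show that (7) converges on $[0,R)$. Call $s$ *good* if (7) holds, with absolute convergence, for each Taylor coefficient at $s$. Thus $0$ is good. Fix $R'<R$. Choose $r<1$ such that, for all $s\in[0,R']$, it is admissible for $ye^{-s}$ and $G$ is analytic in $|z-s|<r$. Since $g_{\nu,y}(s+\zeta)=e^{\nu s}g_{\nu,ye^{-s}}(\zeta)$, each function
$$P_r(\zeta)(s+\zeta)^jg_{\nu,y}(s+\zeta)$$
has nonnegative coefficients in $\zeta$. If $s\le R'$ is good, these coefficients integrate to those of $P_r(\zeta)G(s+\zeta)$, which is analytic in $|\zeta|<r$. By Tonelli's theorem, (7) holds in $|z-s|<r$, with an integrable majorant on each smaller disc. By Cauchy's estimates, every point of $[s,s+r)$ is good. Iterating, and letting $R'\uparrow R$, we see that every point of $[0,R)$ is good.

Now fix $s\in[0,R)$ and $l\in\mathbb Z$. Take a loop based at $s$, contained in some disc $|z|<s'<R$, which winds $l$ times around $\log y+\mathrm i\pi$ and around no other zero of $y+e^z$. Near this loop, the continuation of $z^jg_{\nu,y}(z)$ is bounded by a constant times $s'^j(y+e^{s'})^\nu/(1+\nu)$, and hence by a constant times $s'^jg_{\nu,y}(s')$. We may thus continue (7) term by term. With $M_s(\mathrm d\nu)=(y+e^s)^\nu\sum_js^jm_j(\mathrm d\nu)$, the change along the loop gives
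$$\int\frac{e^{2\pi\mathrm il\nu}-1}{\nu}M_s(\mathrm d\nu)=(e^{2\pi\mathrm il\kappa}-1)G_1(s)(y+e^s)^\kappa. \tag{8}$$
Here the integrand is $2\pi\mathrm il$ at $\nu=0$, and $\int(1+\nu)^{-1}M_s(\mathrm d\nu)<\infty$. Dividing by $l$ and letting $l\to\infty$ shows that $M_s$ has no atom at $0$. Second differences in $l$ give
$$\int e^{2\pi\mathrm il\nu}\frac{\sin^2\pi\nu}{\nu}M_s(\mathrm d\nu)=e^{2\pi\mathrm il\kappa}\sin^2(\pi\kappa)\,G_1(s)(y+e^s)^\kappa.$$
By uniqueness of Fourier coefficients, the finite nonnegative measure $\nu^{-1}\sin^2(\pi\nu)M_s(\mathrm d\nu)$ is carried by $\kappa+\mathbb Z$. Taking $s>0$, we find that every $m_j$ is carried by $I$. Let $[z^j]c_\nu$ be the mass of $m_j$ at $\nu$. Then (6) follows from (7) and from (8) with $l=1$. □

For a given $y$, put $d_\nu(z)=(\Delta_1\Delta_yh_\nu)(e^z)=g_{\nu,1+y}(z)-g_{\nu,y}(z)-g_{\nu,1}(z)$.

**Lemma 3.** *Let $\mu\in(0,\infty)\setminus E$. There are $y>1$, $N\in\mathbb N$ and real power series $p,P,q$ with positive constant terms such that the coefficients of orders $0,\dots,N$ of*
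$$p\,g_{\nu,1},\qquad P\,g_{\nu,y},\qquad H_\nu=pP\,d_\nu+q\,g_{\nu,1+y}$$
*are strictly positive for all $\nu\in J$, whereas $[z^N]H_\mu<0$.*

*Proof.* Let $\kappa=\{\mu\}$. Put $\theta=\kappa$ if $\kappa>0$, and $\theta=1$ otherwise. Fix $s>0$ with $e^{\theta s}>3\mu/\theta$, and set $r=2s+4$ and $P=P_r$. For large $y$ the radius $r$ is admissible, so Lemma 1 gives the assertion on $Pg_{\nu,y}$.

Let $\mathcal K_y\subset\mathbb R[[z]]^2$ be the closed convex cone generated by
$$z^j(g_{\nu,1},0)\quad\text{and}\quad z^j(Pd_\nu,g_{\nu,1+y}),\qquad j\ge0,\ \nu\in J.$$
We claim that $(Pd_\mu,g_{\mu,1+y})\notin\mathcal K_y$ for all large $y$. Suppose instead that it belongs to $\mathcal K_y$ along a sequence $y\to\infty$.

Apply Lemma 2 to the second coordinate, with $R=\infty$. It gives
$$g_{\mu,1+y}(t)=\sum_{\nu\in I}c_\nu(t)g_{\nu,1+y}(t),\qquad t\ge0. \tag{9}$$
As $t\to\infty$ we have $g_{\nu,1+y}(t)\sim(1+y)e^{(\nu-1)t}$, and each $c_\nu$ is nondecreasing. Hence $c_\nu=0$ for $\nu>\mu$, and the sum runs over the finite set $I\cap(0,\mu-\theta]$. Moreover, $E$ contains $\mu-j$ for some $j\in\mathbb N$. This follows from (9) if $\kappa=0$, and from the second identity in (6) if $\kappa>0$. Since $\mu\notin E$, condition (4) forces
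$$\mu>1\quad\text{and}\quad1\notin E. \tag{10}$$

We turn to the first coordinate. By (5), the last assertion of Lemma 2 applies to the coefficients of $Pd_\nu$. Therefore $G=P(d_\mu-\sum c_\nu d_\nu)$ is a limit of elements of $\mathcal C_1$. Write $d_\nu=w_\nu-g_{\nu,1}$, where $w_\nu(z)=\int_y^{y+1}(e^z+x)^{\nu-1}\mathrm dx$ is analytic in $|z|<r$. Then
$$G=P\Big(W-g_{\mu,1}+\sum c_\nu g_{\nu,1}\Big),\qquad W=w_\mu-\sum c_\nu w_\nu .$$
This has the form $G_0+G_1\cdot(1+e^z)^\kappa$ in the disc of radius $r>\pi$. Lemma 2 applies again, and we call the resulting series $c'_\nu$. Put $\tilde G=G_0+G_1e^{\kappa z}$ and
$$\tilde g_\nu(t)=\nu^{-1}e^{\{\nu\}t}\big((1+e^t)^{\lfloor\nu\rfloor}-e^{\lfloor\nu\rfloor t}\big).$$
The definition of $G$ and the two identities in (6) give, on $[0,r)$,
$$\tilde G=P\Big(W-\tilde g_\mu+\sum c_\nu\tilde g_\nu\Big)=\sum_{\nu\in I}c'_\nu\tilde g_\nu. \tag{11}$$

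For $\nu<1$ we have $\tilde g_\nu=0$. For non-integer $\nu\in I$ we have $\tilde g_\nu(s)\ge e^{\kappa s}\tilde g_\nu(0)$. For an integer $n\ge2$,
$$n\tilde g_n(s)\ge(2^n-2)e^s\ge\tfrac23e^s\,n\tilde g_n(0).$$
Since $1\notin I$, the last expression in (11) yields
$$\tilde G(s)\ge\tfrac23e^{\theta s}\tilde G(0). \tag{12}$$

Now let $t$ be $0$ or $s$, and let $y\to\infty$. For $\nu>0$ we have $g_{\nu,1+y}(t)\sim y^\nu/\nu$ and $w_\nu(t)\sim y^{\nu-1}$. By (9), the nonnegative numbers $\omega_\nu=\mu\nu^{-1}y^{\nu-\mu}c_\nu(t)$ have sum $1+o(1)$. Consequently
$$y^{1-\mu}W(t)=1-\sum\omega_\nu\frac\nu\mu+o(1)\in\Big[\frac\theta\mu+o(1),\,1+o(1)\Big].$$
By (10), the terms $\tilde g_\mu(t)$ and $c_\nu(t)\tilde g_\nu(t)$ are $o(y^{\mu-1})$. As $P(0)=1$ and $P(s)\le2$, relations (11) and (12) give $2\ge\frac23e^{\theta s}\theta/\mu$. This contradicts the choice of $s$ and proves the claim.

Fix a large $y$. Every continuous linear functional on $\mathbb R[[z]]^2$ has the form $(G,H)\mapsto[z^N](pG+qH)$, with $N\in\mathbb N$ and polynomials $p,q$. By the Hahn–Banach theorem, one of them is nonnegative on $\mathcal K_y$ and negative at $(Pd_\mu,g_{\mu,1+y})$. This gives $[z^N]H_\mu<0$, and the other required inequalities in non-strict form.

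To make them strict, take $r'$ admissible for both $1$ and $1+y$. By Lemma 1 and (5), the pair $(P_{r'},CP_{r'})$, used in place of $(p,q)$, satisfies the strict inequalities for all $\nu\ge0$ if $C$ is large. Add a small positive multiple of this pair to $(p,q)$. Finally, $p(0)>0$ because $p(0)g_{0,1}(0)>0$, and $q(0)>0$ because $H_0(0)>0>d_0(0)$. □

### 3.2. A discrete measure with prescribed exponents

A *block* consists of:

- a set $D=\{0,\dots,N\}\times\{0,1\}^2$ or $D=\{0,\dots,N\}$;
- a vector $\tau$ of positive steps, of the same dimension;
- real numbers $u_n$, $n\in D$, with $u_0=1$.

Put $|n|=n\cdot\tau$. For a function $h$ on $[1,\infty)$, define $A_h$ on $D$ recursively by
$$h(1+|n|)u_n=\sum_{m\le n}A_h(m)u_{n-m}. \tag{13}$$
This is a finite version of (3).

**Lemma 4.** *(i) For each $\mu\in(0,\infty)\setminus E$ there are a neighbourhood of $\mu$ and a nonempty open set of vectors $\tau\in(0,\infty)^3$ with the following property. Each such $\tau$ carries a block with $u\ge0$ for which $A_{h_\nu}\ge0$ for all $\nu\in E$, while $A_{h_\nu}$ takes a negative value for every $\nu$ in the neighbourhood.*

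*(ii) For each $N$ there is a nonempty open set of steps $\tau>0$, each carrying a block on $\{0,\dots,N\}$ with $u\ge0$ and $A_{h_\nu}\ge0$ for all $\nu>0$. Whichever of these blocks is selected for each $N$, we have $A_h(j)\to[z^j]h(e^z)$ as $N\to\infty$, for every $j$ and every smooth $h$.*

*Proof.* Define $u$ by $\sum u_nz^n=\exp\{\sum_{m\ne0}\Pi_mz^m\}$ in multi-index notation, keeping only the indices in $D$. The real numbers $\Pi_m$ are chosen below. For $n\neq0$,
$$A_h(n)=\sum_{k\ge1}\frac1{k!}\sum_{m_1+\dots+m_k=n}\Pi_{m_1}\cdots\Pi_{m_k}\,\Delta_{|m_1|}\cdots\Delta_{|m_k|}h(1), \tag{14}$$
where all $m_i\neq0$. Indeed, for $h(x)=e^{t(x-1)}$ both sides are coefficients of $\exp\{\sum\Pi_m(e^{t|m|}-1)z^m\}$, and exponentials determine a finitely supported linear functional of $h$.

For (i), take $y,N,p,P,q$ from Lemma 3. For $\eta\in(0,1]$ let $B(z)=\exp\{z+\eta\sum_{j=2}^Nz^j\}$, and set
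$$\Pi_{(j,0,0)}=\frac{[z^j]B}{j\tau_1}\ \ (j\ge1),\quad\Pi_{(j,1,0)}=[z^j]p,\quad\Pi_{(j,0,1)}=[z^j]P,\quad\Pi_{(j,1,1)}=[z^j]q.$$
We keep $\tau$ within distance $1/2$ of $(0,1,y)$.

Consider first large $\nu$. Let $X=1+|n|$, $k\le N+2$ and $\nu\ge2N+4$. The iterated difference of $h_\nu$ in (14) equals
$$(\nu-1)\cdots(\nu-k+1)\int_{\prod_i[0,|m_i|]}\Big(X-\sum_it_i\Big)^{\nu-k}\mathrm dt.$$
For $0\le t\le X-1$ we have $e^{-\nu t}\le(1-t/X)^{\nu-k}\le e^{-\nu t/(2X)}$. The difference therefore lies between two positive multiples of $\nu^{-1}X^\nu\prod_i\min(1,\nu|m_i|)$, with constants depending only on $N$ and $y$.

Put $\lambda=\min(\nu,1/\tau_1)$. The factor $\Pi_m\min(1,\nu|m|)$ equals $\lambda$ for $m=(1,0,0)$, is $O(\lambda)$ for $m=(j,0,0)$, and equals $\Pi_m$ otherwise. A term of (14) has at most $n_1$ parts of the form $(j,0,0)$. If it has exactly $n_1$, these parts all equal $(1,0,0)$, and the remaining weights are among the positive numbers $p(0),P(0),q(0)$. After division by $\nu^{-1}X^\nu$, these terms contribute at least a positive multiple of $\lambda^{n_1}$, and the others contribute $O(\lambda^{n_1-1})$. Thus there is $T$, independent of $\eta$, such that $A_{h_\nu}>0$ on $D\setminus\{0\}$ whenever $\nu\ge T$ and $\tau_1\le1/T$. Since $A_{h_T}(0)=0$, induction in (13) with $h=h_T$ also gives $u\ge0$.

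Consider next bounded $\nu$, and let $\tau\to(0,1,y)$. The operator $\Pi_{(j,0,0)}\Delta_{j\tau_1}$ tends to $[z^j]B$ times differentiation. By Taylor's formula, the values of $A_h$ at $(j,0,0)$, $(j,1,0)$, $(j,0,1)$ and $(j,1,1)$ tend, respectively, to the $j$-th coefficients of
$$h(B),\qquad p\cdot(\Delta_1h)(B),\qquad P\cdot(\Delta_yh)(B),\qquad pP\cdot(\Delta_1\Delta_yh)(B)+q\cdot(\Delta_{1+y}h)(B).$$
For $h=h_\nu$ the convergence is uniform for $\nu$ in compact subsets of $[0,\infty)$. For the first series, $[z^j]h_\nu(B)\ge[z^j]\log B\ge\eta$ when $1\le j\le N$. As $\eta\to0$, the other three series tend to those of Lemma 3. For small $\eta$ they therefore satisfy its positivity assertions on the compact set $J\cap[0,T]$, and its negativity assertion on a compact neighbourhood of $\mu$. Fix such an $\eta$. Then (i) holds for all $\tau$ close enough to $(0,1,y)$.

For (ii), use the same argument with the first coordinate only, with $\eta=1/N$ and with $\tau<1/N$ sufficiently small. The stated limit follows from (14). □

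For a signed measure $v$ on $[0,\infty)$, let $\|v\|=\int(1+x)^3|v|(\mathrm dx)$. This norm is submultiplicative under convolution.

**Lemma 5.** *Let $0<\rho\le1/4$. There are a discrete measure $u\ge\delta_0$ and a discrete signed measure $v$ on $[0,\infty)$ with*
$$u*(\delta_0-v)=\delta_0,\qquad\|u-\delta_0\|\le4\rho,\qquad\|v\|\le2\rho,$$
*such that $A_h=(\delta_0-v)*(h(1+\cdot)u)$ has the following properties. For $h(x)=x^\nu$ with $\nu>0$, it is nonnegative if and only if $\nu\in E$. For $h=\ell_{\beta,\nu,\gamma}$ with $\gamma<0$ and $\nu\notin\mathbb N$, it has a negative atom.*

*Proof.* Cover $(0,\infty)\setminus E$ by countably many neighbourhoods from Lemma 4(i). Take one block for each of them, and one block from Lemma 4(ii) for each $N$. Since the steps range over open sets, we can choose all of them linearly independent over $\mathbb Q$.

Let $S$ be the set of finite sums of steps, including $0$. Each element of $S$ has a unique such representation, whose number of terms we call its length. Identify each block with a subset of $S$ through $n\mapsto|n|$, and now let $D$ denote the union of the blocks. Distinct blocks meet only at $0$. If a sum of two elements of $S$ lies in a block, then so do both summands.

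Put $v_0=0$, and define $v$ on $D$ by requiring $u=\delta_0+v*u$ there. Within a block, multiplying $u_n$ by $c^{\operatorname{length}(n)}$, with $c>0$, multiplies $v_n$ and $A_h(n)$ by the same factor. We may therefore assume that $\psi=|v|\mathbf 1_D$ satisfies $\|\psi\|\le\rho$. For $n\in S\setminus D$ define, by induction on the length,
$$v_n=(\psi*u)_n,\qquad u_n=(v*u)_n.$$
Inductively, $v_n\ge0$ and $u_n\ge v_n-(\psi*u)_n=0$ for these $n$.

On all of $S$ we have $|v|\le\psi*u$, and so $u\le\delta_0+\psi*u*u$. Let $t_k$ be the norm of $u$ restricted to lengths at most $k$. Then $t_0=1$ and $t_{k+1}\le1+\rho t_k^2$. Hence $\|u\|\le2$, and the stated bounds follow.

On each block, $A_h$ agrees with the function defined by (13). For $n\notin D$ and nondecreasing $h$,
$$A_h(n)=\sum_mv_mu_{n-m}\{h(1+n)-h(1+n-m)\}\ge\{h(1+n)-h(1)\}\{v_n-(\psi*u)_n\}=0.$$
Here we kept the term $m=n$ and used $v\ge-\psi$ in the others. Since $A_{x^\nu}=\delta_0+\nu A_{h_\nu}$, the assertion on powers follows from Lemma 4.

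Finally, let $\ell=\ell_{\beta,\nu,\gamma}$ with $c=-\gamma>0$ and $\nu\notin\mathbb N$. By Lemma 4(ii), it suffices to show that $\ell(e^z)$ has a negative Taylor coefficient. With $b=\nu+c+1$ we have $\ell(x)=\beta^cx^{\nu+c}U(c,b,\beta x)$, where $U$ is Tricomi's function. Thus $\ell(e^z)$ extends to an entire function. Equation 13.2.12 in Olver et al. [8] gives
$$U(c,b,xe^{2\pi\mathrm i})=e^{-2\pi\mathrm ib}U(c,b,x)+\frac{2\pi\mathrm i\,e^{-\pi\mathrm ib}}{\Gamma(-\nu)\Gamma(b)}\,{}_1F_1(c;b;x),$$
and ${}_1F_1(c;b;x)\sim\Gamma(b)e^xx^{c-b}/\Gamma(c)$ as $x\to\infty$. The entire function therefore grows doubly exponentially along $z=s+2\pi\mathrm i$, $s\to\infty$. If its coefficients were nonnegative, its modulus there would be at most $\ell(e^{s+2\pi})=O(e^{\nu s})$, a contradiction. □

### 3.3. Approximation of the α-stable density

For $\sigma\in(0,1)$ let
$$k(x)=\frac{\alpha}{\Gamma(1-\alpha)}(x+\sigma)^{-\alpha},\qquad x\ge0,$$
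and take $\sigma$ so small that $k(0)>1$. Consider the infinitely divisible distribution on $[0,\infty)$ with no drift and Lévy density $k(x)/x$. Its characteristic function has modulus $\exp\{-\int_0^\infty(1-\cos\xi x)k(x)x^{-1}\mathrm dx\}$, which is $O(|\xi|^{-c})$ for every $c<k(0)$. It therefore has a bounded continuous density $\varphi$, and (1) reads $x\varphi=k*\varphi$.

As $\sigma\downarrow0$, the characteristic functions converge to that of $f_\alpha$, and their moduli decrease. Fourier inversion and Scheffé's lemma give
$$\varphi(\cdot-\sigma)\to f_\alpha\quad\text{uniformly and in }L^1. \tag{15}$$
To transfer Lemma 5 to a perturbation of $\varphi$, we need a comparison which is uniform in $\nu$.

**Lemma 6.** *For $\nu>0$ and $t\ge\sigma$ there is a continuous function $a_{\nu,t}\ge0$ on $[0,\infty)$ such that*
$$(t+x)^\nu\varphi=t^\nu\varphi+\varphi*a_{\nu,t}. \tag{16}$$
*Moreover, there is a constant $C_0=C_0(\alpha,\sigma)$ such that*
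$$a_{\nu,\sigma+w}(x-y)\le C_0(1+y)^3a_{\nu,\sigma}(x)\qquad(\nu>0,\ 0\le w\le y<x). \tag{17}$$

*Proof.* Below, $C$ denotes constants depending only on $\alpha$ and $\sigma$. We use repeatedly that $k(x-y)\le C(1+y)k(x)$, and that
$$(t+x)(\varphi*A)=\varphi*\{(t+x)A+k*A\} \tag{18}$$
for any locally finite measure $A$ on $[0,\infty)$.

Let $b_t$ be the continuous solution of the Volterra equation $(t+x)b_t+k*b_t=k/t$. Put
$$Q(x)=\frac{(t+x)b_t(x)}{k(x)}=\frac1t-\int_0^xb_t(\xi)\frac{k(x-\xi)}{k(x)}\,\mathrm d\xi.$$
The ratio under the integral decreases in $x$. Up to a first zero of $Q$ we would thus have $Q'\ge-k(0)Q/(t+x)$, so no such zero exists. Hence $0<b_t(x)\le k(x)/\{t(t+x)\}$. Splitting the convolution at $x/2$ gives
$$(k*b_t)(x)\le\frac{4k(x)}t\int_0^\infty\frac{k(\xi)}{t+\xi}\,\mathrm d\xi.$$
Consequently there is $t_0$ such that $b_t(x)\ge k(x)/\{2t(t+x)\}$ for all $t\ge t_0$ and $x\ge0$.

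By (18), $\varphi*b_t=\{1/t-1/(t+x)\}\varphi$. For $0<\nu<1$, the Stieltjes representation of $x^\nu$ then gives (16) with
$$a_{\nu,t}=\frac{\sin\pi\nu}\pi\int_0^\infty s^\nu b_{t+s}\,\mathrm ds.$$
The two bounds on $b_t$ imply $b_{\sigma+w+s}(x-y)\le C(1+y)^2b_{\sigma+s+t_0}(x)$. Integrating, and using $s^\nu\le(s+t_0)^\nu$, we obtain (17) for $\nu<1$. For $\nu=1$ we take $a_{1,t}=k$. By (18), identity (16) extends to all $\nu$ through
$$a_{\nu+1,t}=(t+x)a_{\nu,t}+k*a_{\nu,t}+t^\nu k. \tag{19}$$

It remains to carry (17) from $\nu$ to $\nu+1$ without increasing $C_0$. We may assume $y>0$. Let $\Phi$ be the distribution function of $\varphi$, which is positive on $(0,\infty)$. We have $k(x)\Phi(x)\le x\varphi(x)\le k(0)\Phi(x)$. In particular, $\Phi(x)/x$ is nondecreasing on $(0,x_0]$, where $k(x_0)=1$. Thus $\Phi(\xi)/\xi\le\max(1,y/x_0)\Phi(y)/y$ for $0<\xi\le y$, and so
$$\sup_{[0,y]}\varphi\le C(1+y)^2\varphi(y).$$
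Put $M=\sigma^\nu+\int_0^ya_{\nu,\sigma}$. Evaluating (16) at $x=y$ and $t=\sigma$ gives $(\sigma+y)^\nu\le C(1+y)^2M$. Therefore
$$(\sigma+y)^\nu k(x-y)\le C_0(1+y)^3k(x)M, \tag{20}$$
provided $C_0$ is large enough, independently of $\nu$.

Write $V=(\sigma+x)a_{\nu,\sigma}(x)+\int_y^xk(x-\xi)a_{\nu,\sigma}(\xi)\,\mathrm d\xi$. By (19), the induction hypothesis and the monotonicity of $k$,
$$a_{\nu+1,\sigma+w}(x-y)\le C_0(1+y)^3V+(\sigma+y)^\nu k(x-y),\qquad a_{\nu+1,\sigma}(x)\ge V+k(x)M.$$
Together with (20), these inequalities give (17) for $\nu+1$. □

*Proof of sufficiency in Proposition 1.* By (15), we can fix $\sigma$ so that $\varphi(\cdot-\sigma)$ satisfies (a) with $\varepsilon/2$ in place of $\varepsilon$. Apply Lemma 5 with $\rho$ so small that
$$4C_0\rho\le1\quad\text{and}\quad8\rho(1+\|\varphi\|_\infty)<\varepsilon/2.$$
Let $\bar u$ and $\bar v$ be the images of $u$ and $v$ under $x\mapsto\sigma x$. They satisfy the same norm bounds. Let $F$ be the probability distribution proportional to $\delta_\sigma*\varphi*\bar u$. Its density is a mixture of translates of $\varphi(\cdot-\sigma)$ in which the nonzero translations have total weight at most $4\rho$. This proves (a).

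For $t\ge0$, identity (16) gives $(x+t)^\nu F=F*A^{(t)}$, where
$$A^{(t)}=(\delta_0-\bar v)*\sum_w\bar u_w\,\delta_w*\big\{(\sigma+w+t)^\nu\delta_0+a_{\nu,\sigma+w+t}(x)\,\mathrm dx\big\}.$$
Averaging over $t$ with the distribution of $G_{-\gamma,\beta}$ gives a signed measure $A$ with $\ell_{\beta,\nu,\gamma}F=F*A$. By (16), the Laplace transform of $a_{\nu,t}$ at any fixed positive point is $O((1+t)^\nu)$. Hence the Laplace transform of $A$ converges absolutely on $(0,\infty)$. By uniqueness of Laplace transforms, (2) holds if and only if this $A$ is nonnegative.

The atomic part of $A$ is the image under $x\mapsto\sigma x$ of the measure $A_h$ of Lemma 5, with
$$h(x)=\ell_{\beta,\nu,\gamma}(\sigma x)=\sigma^\nu\ell_{\sigma\beta,\nu,\gamma}(x).$$
It has a negative atom if $\gamma<0$ and $\nu\notin\mathbb N$, which proves (b). For $\gamma=0$, it is nonnegative exactly when $\nu\in E$.

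Finally, for $\gamma=0$ and any $\nu>0$, the remaining part of $A$ has a density which is almost everywhere at least
$$a_{\nu,\sigma}(x)-\sum_{w+w'<x}\bar u_w|\bar v_{w'}|\,a_{\nu,\sigma+w}(x-w-w')\ge\big(1-C_0\|\bar u\|\,\|\bar v\|\big)a_{\nu,\sigma}(x)\ge0,$$
by (17) and the bound $\|\bar u\|\,\|\bar v\|\le4\rho$. Hence $\Sigma(F)=E$. □
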